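\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathcal R_\gamma}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\Oo}{\mathcal O}
\newcommand{\tar}{\phi_{\mathrm{tar}}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}

\title{Regularity of optimal transformations in relaxed optical flow based image registration}
\author{Claude}
\date{Autonomous unpublished manuscript}

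\begin{document}
\maketitle

\begin{abstract}
We consider the relaxation of Lipschitz regularized image registration introduced by Haubner and Clason. The flows of its admissible velocity fields need not be Lipschitz continuous, and we ask whether optimality restores this property. Let $\gamma$ be the relaxation parameter, $T$ the time horizon, and $1+\sigma$ the order of the Sobolev penalty. If $d\gamma T<\frac1\sigma\ln\frac1{1-\sigma}$, we show that for arbitrary bounded measurable images every optimal transformation is a $C^{1,\kappa}_{\mathrm{loc}}$ diffeomorphism for all $\kappa<\sigma$. This holds in the whole open domain if $d=2$, and away from the zeros of the velocity if $d=3$. Above the threshold we bound the volume distortion. For planar problems with a time-dependent multichannel target, examples show that the threshold, the H\"older exponent, and the distortion exponent are optimal.
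\end{abstract}

\section{Introduction}

Transformations in image registration should be invertible and have bounded distortion. The classical way to guarantee this is to penalize the velocity field in a space that embeds into $C^1$ \cite{DGM}. Weaker penalties admit more transformations, but the regularity of the result is then usually secured by smoothing the images and adjusting the regularization weight, see, e.g., \cite{MB}. Haubner and Clason \cite{HC} propose an intermediate model. It combines a $W^{1,\infty}$-norm, which makes the transformation bi-Lipschitz, with a Sobolev norm that is weak enough to admit corners.

To obtain a more tractable problem, they replace each essential supremum in the $W^{1,\infty}$-norm by
$E_\gamma(u)\coloneqq\gamma\ln\big(\frac1{|\Omega|}\int_\Omega\exp(u/\gamma)\dd x\big)$. This leads to
\begin{equation}\label{eq:prob}
\begin{aligned}
\min_{v\in V}\ & J(\phi(T,\cdot),\tar)+\Reg(v)\\
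\text{s.t. }\ &\partial_t\phi+v\cdot\nabla\phi=0\ \text{ in }(0,T)\times\Omega,\qquad \phi(0,\cdot)=\phi_0,
\end{aligned}
\end{equation}
where $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain, $\phi_0,\tar\in L^\infty(\Omega)$, and
\[
V\coloneqq H^{1+\sigma}(\Omega)^d\cap W^{1,\exp}_0(\Omega)^d,\qquad
\Reg(v)\coloneqq\beta\sum_\iota\big(E_\gamma(v_\iota)+E_\gamma(-v_\iota)\big)+\frac\alpha2\|v\|_{H^{1+\sigma}}^2 .
\]
Here $v_\iota$ runs through the scalar components $v_k$ and $\partial_iv_k$ of $(v,Dv)$, and $\alpha,\beta,\gamma,T>0$, $\sigma\in(0,\frac12)$. The space $W^{1,\exp}_0$ consists of the Sobolev functions with zero trace for which $\exp(c|Dv|)$ is integrable for some $c>0$. Existence of minimizers and their convergence as $\gamma\to0$ are shown in \cite[Sec.~6]{HC}.

The relaxation gives up the bi-Lipschitz property for every $\gamma>0$. Indeed, if $0\in\Omega$ and $0<p<1$, a cutoff of the field $dp\gamma\,x\ln(1/|x|)$ has finite $\Reg$, and its flow changes the radius $r$ into $r^{\exp(-dp\gamma t)}$. We ask whether this can happen for an \emph{optimal} field. The answer depends on the condition
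\begin{equation}\label{eq:threshold}
d\gamma T<\frac1\sigma\ln\frac1{1-\sigma},
\end{equation}
which involves neither the images nor $\alpha$ and $\beta$, and which holds whenever $\gamma T\le1/d$. Under \eqref{eq:threshold}, every optimal transformation is a $C^{1,\kappa}_{\mathrm{loc}}$ diffeomorphism for all $\kappa<\sigma$, on $\Omega$ if $d=2$ and on $\{v\ne0\}$ if $d=3$ (Theorem~\ref{thm:main}). In the plane, local bi-Lipschitz regularity is thus recovered at a fixed positive $\gamma$. The corners that the model admits, on the other hand, are never created. For general $\gamma T$, the volume distortion is governed by the largest solution $p_*\in[0,1)$ of
\begin{equation}\label{eq:pstar}
p=\Gamma(p)\coloneqq1-\exp(-d\gamma Tp).
\end{equation}
Since $\Gamma$ is strictly concave and $\Gamma(0)=0$, condition \eqref{eq:threshold} is equivalent to $p_*<\sigma$.

These results also hold for multichannel images and time-dependent targets. In that class, and for $d=2$, we prove that the threshold and both exponents are optimal (Theorem~\ref{thm:sharp}). We do not know whether they are optimal for a single gray value target.

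The closest earlier results concern flows of arbitrary fields with exponentially integrable gradient. Bru\`e and Nguyen \cite{BN} prove Sobolev regularity when the divergence is bounded, and show that no Orlicz condition on the gradient yields a Lipschitz flow. Ambrosio, Nicolussi Golo and Serra Cassano \cite[Thm.~E]{ANS} remove the assumption on the divergence. For \eqref{eq:prob}, their result gives $W^{1,q}$-regularity with a finite $q$ if $\gamma T$ is small. The logarithmic field above appears, in one dimension, in \cite[Sec.~8.3]{ANS}. Regularity of minimizers is known for functionals with exponential growth \cite{Mar}, and for mixed functionals in which the nonlocal term is of lower order \cite{DFM}. In \eqref{eq:prob}, the nonlocal term is of higher order, and the discrepancy term is in general not differentiable. We are not aware of an earlier regularity result for its minimizers.

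Our approach is based on almost minimality, cf.\ \cite{Anz} and, for optimal transport maps, \cite{OPR}. Changing the velocity in a set $U$ costs at most a multiple of the volume that the flow carries through $U$. For a single small ball this is too much, but a whole chain of balls along a trajectory can be modified at essentially the same cost. In this way, a bound on the volume distortion improves the integrability of the energy density averaged along trajectories. This in turn improves the bound on the volume distortion, and \eqref{eq:pstar} is the fixed point equation of the iteration. The volume estimate uses Jensen's inequality along trajectories as in \cite{Cru}, see also \cite{CJMO}. The differentiability argument adapts the two-point estimates of Crippa and De Lellis \cite{CDL}.

\subsection*{Overview}
Section~\ref{sec:frame} isolates the only property of the discrepancy term that is used. Section~\ref{sec:flow} relates the regularity of the flow to trajectory averages of the energy density. Section~\ref{sec:local} estimates these averages by the amount by which the regularization term can be lowered locally. Section~\ref{sec:main} bounds this amount for minimizers and proves the main theorem. Section~\ref{sec:sharp} contains the examples, and the appendix proves a commutator estimate.

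\section{Conceptual framework}\label{sec:frame}

\subsection{Setting}

We use the Sobolev--Slobodeckij norm $\|v\|_{H^{1+\sigma}}^2\coloneqq\|v\|_{H^1(\Omega)}^2+[Dv]_\Omega^2$, where $[w]_\Omega^2\coloneqq\langle w,w\rangle_\Omega$ and
\[
\langle w,w'\rangle_\Omega\coloneqq\int_\Omega\int_\Omega\frac{(w(x)-w(y)):(w'(x)-w'(y))}{|x-y|^{d+2\sigma}}\dd x\dd y .
\]
The subscript is omitted if the domain is $\R^d$. Fields in $V$ are extended by zero. Unless stated otherwise, constants $c,C>0$ may depend on the data, the field, the compact set, the time interval, and the exponents under consideration. They never depend on points or radii.

\begin{proposition}[{cf.\ \cite[Thms.~B and F]{ANS}}]\label{prop:flow}
Each $v\in V$ is continuous, and $\dot x=v(x)$ has a unique solution for every initial point. The flow $(X_t)_{t\in\R}$ is a group of homeomorphisms that preserve null sets. For bounded $\phi_0$, the unique bounded weak solution of the transport equation is $\phi(t,\cdot)=\phi_0\circ X_{-t}$.
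\end{proposition}

The zeros of $v$ are fixed by the flow. Hence $\Omega$ is invariant, and so is the open set
\[
\Oo\coloneqq\Omega\quad\text{if }d=2,\qquad \Oo\coloneqq\{x\in\Omega:v(x)\ne0\}\quad\text{if }d=3 .
\]
We study the reduced problem
\begin{equation}\label{eq:reduced}
\min_{v\in V}\ j(v)+\Reg(v)
\end{equation}
for functions $j:V\to\R$ with the following property.

\begin{property}[locality along trajectories]\label{p1}
There exists $C_j>0$ such that, for all $v\in V$ with flow $X$, all open $U\subset\Omega$, and all $\varphi\in V$ with $\supp\varphi\subset U$,
\[
j(v+\varphi)\le j(v)+C_j\Big|\bigcup_{0\le t\le T}X_t(U)\Big| .
\]
\end{property}

\begin{lemma}\label{lem:tracking}
Let $\phi_0$ and $\tar$ be bounded Borel functions with values in $\R^N$, and let $\mu$ be a finite measure on $[0,T]$. Then Property~\ref{p1} holds for
\begin{equation}\label{eq:tracking}
j(v)\coloneqq\int_{[0,T]}\int_\Omega|\phi_0(X_{-t}x)-\tar(t,x)|^2\dd x\dd\mu(t).
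\end{equation}
\end{lemma}

\begin{proof}
If $x\notin\bigcup_{0\le t\le T}X_t(U)$, then $X_{-t}x\notin U$ for all $t\in[0,T]$. This curve is therefore also a trajectory of $v+\varphi$, and the integrand at $x$ does not change. For all other $x$ we use that the integrand is bounded.
\end{proof}

Problem \eqref{eq:prob} with the squared $L^2$-distance corresponds to $N=1$ and the Dirac measure at $T$. The proof applies equally to any other continuous pointwise loss, such as an $L^q$ or Huber loss.

\subsection{Almost minimality}

Fix $v\in V$ with $\Reg(v)<\infty$. Every minimizer of \eqref{eq:reduced} satisfies this, since $0\in V$. With $Z_\iota^\pm\coloneqq\int_\Omega\exp(\pm v_\iota/\gamma)\dd x\in(0,\infty)$, we define
\[
f_\iota(s)\coloneqq\beta\gamma\Big(\frac{\exp(s/\gamma)}{Z_\iota^+}+\frac{\exp(-s/\gamma)}{Z_\iota^-}\Big)+\frac\alpha2s^2,\qquad
\E(u)\coloneqq\sum_\iota\int_\Omega f_\iota(u_\iota)\dd x+\frac\alpha2[Du]_\Omega^2 .
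\]
These integrands satisfy
\begin{equation}\label{eq:fpp}
c\cosh(s/\gamma)\le f_\iota''(s)\le C\cosh(s/\gamma).
\end{equation}

\begin{lemma}\label{lem:almost}
Let Property~\ref{p1} hold, and let $v$ minimize \eqref{eq:reduced}. Then, for $U$ and $\varphi$ as in Property~\ref{p1},
\[
\E(v)-\E(v+\varphi)\le C_j\Big|\bigcup_{0\le t\le T}X_t(U)\Big| .
\]
\end{lemma}

\begin{proof}
From $\ln Z'-\ln Z\le(Z'-Z)/Z$ and optimality we obtain
$\E(v)-\E(v+\varphi)\le\Reg(v)-\Reg(v+\varphi)\le j(v+\varphi)-j(v)$.
\end{proof}

We work with the energy density $e\coloneqq\pi+g\ge1$, where
\[
\pi(x)\coloneqq\sum_{i,k}\cosh(\partial_iv_k(x)/\gamma),\qquad
g(x)\coloneqq1_\Omega(x)\int_\Omega\frac{|Dv(x)-Dv(y)|^2}{|x-y|^{d+2\sigma}}\dd y .
\]
It is locally integrable on $\R^d$. The scaled energy and, for $B_r(x)\subset\Omega$, the deficit are
\begin{align*}
e_r(x)&\coloneqq r^{-d}\int_{B_r(x)}e\dd y,\\
\D_r(x)&\coloneqq r^{-d}\sup\{\E(v)-\E(v+\varphi):\varphi\in V,\ \supp\varphi\subset B_r(x)\}.
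\end{align*}
Balls are open and supports are compact, so $\D_r$ is lower semicontinuous. It is also finite and nonnegative.

\section{Results for the flow}\label{sec:flow}

In this section and the next, $v\in V$ satisfies $\Reg(v)<\infty$ but need not be optimal. We write $L_r\coloneqq\ln(1/r)$. Moreover, $v^r$ denotes the standard mollification of $v$ at scale $r$, and $X^r$ its flow.

\subsection{Short-time estimates}

\begin{lemma}\label{lem:short}
For all sufficiently small $r$, the following holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $|\partial_iv^r_k|\le\gamma\ln(Ce_r)$ and $r^{-d}\int_{B_r(x)}|Dv|\le CL_r$, as well as $|v(x)-v(y)|\le CrL_r$ for $|x-y|\le r$. The constants depend on $v$ only through a bound for $\Reg(v)$.
\item There exists $c_0>0$ such that, with $\tau_r\coloneqq c_0/L_r$, for $|t|\le2\tau_r$ and $Y,Y'\in\{X,X^r\}$,
\begin{equation}\label{eq:short}
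|Y_tx-Y'_ty|\le2|x-y|+r,\qquad \tfrac12\le\det DX^r_t\le2 .
\end{equation}
\item For every $T'>0$ there exists $\vartheta>0$ with $|X_t-X_t^r|\le r^\vartheta$ for $|t|\le T'$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Jensen's inequality, $E_\gamma(v_\iota)+E_\gamma(-v_\iota)\ge0$. Since $\partial_iv_k$ has mean zero, also $E_\gamma(\pm\partial_iv_k)\ge0$. Hence $\Reg(v)$ controls $\int_\Omega\pi$, and Jensen's inequality for $\cosh$ gives the first two bounds in (i). By Poincar\'e's inequality, the means of $v$ over $B_s(x)$ and over any ball of radius $s/2$ inside it differ by at most $CsL_s$. Summing over dyadic $s$ gives the third bound.

It follows that $|v-v^r|\le CrL_r$. Thus, for a suitable $C_0$, we have $|\operatorname{div}v^r|\le C_0L_r$ and
$|u(x)-u'(y)|\le C_0L_r(|x-y|+r)$ for $u,u'\in\{v,v^r\}$ and all $x,y$. Gr\"onwall's inequality and Liouville's formula give (ii) with $c_0=\ln2/(2C_0)$.

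Finally, $\xi(t)\coloneqq|X_tx-X^r_tx|+r$ satisfies $|\xi'|\le C\xi\ln(1/\xi)$ as long as $\xi\le\frac13$. Hence $\xi(t)\le r^{\exp(-CT')}$, which proves (iii).
\end{proof}

\begin{definition}
The \emph{trajectory averages} of the energy and the deficit are
\[
\bar e_r(x)\coloneqq\frac1{2\tau_r}\int_{-\tau_r}^{\tau_r}e_r(X_tx)\dd t,\qquad
\bar\D_r(x)\coloneqq\frac1{2\tau_r}\int_{-\tau_r}^{\tau_r}\D_r(X_tx)\dd t .
\]
A family of functions $(h_r)$ is \emph{almost bounded in $L^q$} if $\|h_r\|_{L^q(K)}=O(r^{-\epsilon})$ as $r\to0$, for every compact $K\subset\Oo$ and every $\epsilon>0$.
\end{definition}

By \eqref{eq:short}, $e_r(X_tx)\le2^de_{2r}(X^r_tx)$ for $|t|\le\tau_r$. A change of variables therefore shows that
\begin{equation}\label{eq:start}
(\bar e_r)\text{ is almost bounded in }L^1 .
\end{equation}

\subsection{Volume distortion}

\begin{lemma}\label{lem:volume}
Let $(\bar e_r)$ be almost bounded in $L^{1/p}$ for some $p\in(0,1]$, and let $\Gamma(p)<p'<1$. Then there exists $T'>T$ such that, for all compact $K\subset\Oo$, $\epsilon>0$, $|t|\le T'$, and small $R$, the function $\nu_{t,R}(x)\coloneqq R^{-d}|X_t(B_R(x))|$ satisfies
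\[
\|\nu_{t,R}\|_{L^{1/p'}(K)}\le CR^{-\epsilon},\qquad \sup_K\nu_{t,R}\le CR^{-dp'-\epsilon}.
\]
\end{lemma}

\begin{proof}
Choose $T'>T$ and $p''$ with $1-\exp(-d\gamma T'p)<p''<p'$. Let $K_1\subset\Oo$ be a compact neighborhood of $K$. By Lemma~\ref{lem:short}(iii), some compact $K_2\subset\Oo$ contains $X^r_t(K_1)$ for all $|t|\le T'$ and all small $r$.

For $0\le t\le\tau_r$, Liouville's formula, Lemma~\ref{lem:short}, and Jensen's inequality give
\[
\ln\det DX^r_t(x)\le d\gamma\int_0^{\tau_r}\ln\big(Ce_{2r}(X_sx)\big)\dd s\le d\gamma\tau_r\ln\big(C\bar e_{2r}(x)\big).
\]
The resulting bound also holds for $-\tau_r\le t\le0$. Set $\lambda\coloneqq d\gamma p\tau_r$ and $\Lambda_r\coloneqq1+\int_{K_2}(C\bar e_{2r})^{1/p}$. For measurable $S\subset K_2$ and $|t|\le\tau_r$, H\"older's inequality yields
\[
|X^r_t(S)|/\Lambda_r\le(|S|/\Lambda_r)^{1-\lambda}.
\]
We split a time $|t|\le T'$ into $n=\lceil T'/\tau_r\rceil$ equal steps. Since $(1-\lambda)^n\to\exp(-d\gamma T'p)$ as $r\to0$, we obtain
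\[
|X^r_t(S)|\le\Lambda_r|S|^{(1-\lambda)^n}\le C\Lambda_r|S|^{1-p''}\qquad\text{for }S\subset K_1\text{ and small }r .
\]
Applied to the superlevel sets of $\det DX^r_t$, this is a weak $L^{1/p''}$-bound. Since $p''<p'$, it follows that $\|\det DX^r_t\|_{L^{1/p'}(K_1)}\le C\Lambda_r$.

Now take $r=R^{1/\vartheta}$. Then $|X_{-t}-X^r_{-t}|\le R$, so $X_t(B_R(x))\subset X^r_t(B_{2R}(x))$ and
\[
\nu_{t,R}(x)\le R^{-d}\int_{B_{2R}(x)}\det DX^r_t\dd y .
\]
By assumption, $\Lambda_r=O(R^{-\epsilon})$. The two claims follow from Young's and H\"older's inequalities, respectively.
\end{proof}

\subsection{Differentiability}

\begin{lemma}\label{lem:diff}
Let $(\bar e_r)$ be almost bounded in $L^{1/p}$ for some $p\in(0,\sigma)$, and let $0<\kappa<\sigma-p$. Then $X_t\in C^{1,\kappa}_{\mathrm{loc}}(\Oo)^d$, with bounds that are locally uniform in $t\in\R$.
\end{lemma}

\begin{proof}
Let $x$ range over a compact set $K\subset\Oo$. The tube $U\coloneqq\bigcup_{0\le s\le\tau_r}B_r(X_sx)$ has measure at least $cr^2\tau_r$. For $d=2$ this holds because it contains $B_r(x)$. For $d=3$ it holds because $|v|\ge c$ on $K$, so that $|X_{\tau_r}x-x|\ge c\tau_r$ for small $r$.

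If $y\in B_r(X_sx)$ and $s,t\in[0,\tau_r]$, then $|X_{t-s}y-X_tx|\le3r$ by \eqref{eq:short}. Hence
\[
\frac1{\tau_r}\int_0^{\tau_r}e_r(X_tx)\dd t\le C\inf_U\bar e_{4r}\le C|U|^{-p}\|\bar e_{4r}\|_{L^{1/p}(U)}\le Cr^{-2p-\epsilon}.
\]
Fix $T'>0$ and set $K'\coloneqq\bigcup_{|t|\le T'}X_t(K)$. Applying this estimate on $K'$ and summing over time intervals gives $\int_{-T'}^{T'}e_r(X_tx)\dd t\le Cr^{-2p-\epsilon}$ for $x\in K$. With $n_0$ large, define on $K'$
\[
m(y)\coloneqq1+\sum_{n\ge n_0}2^{-n(\sigma-\kappa)}e_{2^{-n}}(y)^{1/2}.
\]
Since $\kappa<\sigma-p$, the Cauchy--Schwarz inequality shows that
\begin{equation}\label{eq:mint}
\sup_{x\in K}\int_{-T'}^{T'}m(X_tx)\dd t<\infty .
\end{equation}

Let $m(y)<\infty$, and let $r\le2^{-n_0}$ be dyadic. Denote by $P_{y,r}$ the affine map that has the same mean and the same mean gradient on $B_r(y)$ as $v$. Poincar\'e's inequality and the definition of $g$ yield
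\[
r^{-d}\int_{B_r(y)}|v-P_{y,r}|\le Cr^{1+\sigma}e_r(y)^{1/2}\le Cm(y)r^{1+\kappa}.
\]
By telescoping, $P_{y,r}$ converges to an affine map $P_y(z)=v(y)+A(y)(z-y)$ with $|A(y)|\le Cm(y)$, and $r^{-d}\int_{B_r(y)}|v-P_y|\le Cm(y)r^{1+\kappa}$. If also $m(z)<\infty$, then $v(z)-P_y(z)$ is the mean of $P_z-P_y$ over $B_r(z)$. Choosing $r$ comparable to $|z-y|$, we obtain
\begin{equation}\label{eq:twopoint}
|v(z)-v(y)-A(y)(z-y)|\le C(m(y)+m(z))|z-y|^{1+\kappa}.
\end{equation}
For $|z-y|\ge2^{-n_0-2}$, this follows directly from the boundedness of $v$.

Let $x,x'\in K$. By \eqref{eq:mint}, estimate \eqref{eq:twopoint} applies to $y=X_tx$ and $z=X_tx'$ for almost every $t$. Gr\"onwall's inequality first gives $|X_tx'-X_tx|\le C|x'-x|$. Let $M$ solve $M'=A(X_tx)M$ with $M(0)=\mathrm{Id}$. A second application of Gr\"onwall's inequality gives
\[
|X_tx'-X_tx-M(t)(x'-x)|\le C|x'-x|^{1+\kappa}\qquad\text{for }|t|\le T'.
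\]
As $C$ is independent of $x,x'\in K$, and $K$ is arbitrary, the claim follows.
\end{proof}

\section{Local estimates for the regularization term}\label{sec:local}

\subsection{Finite differences}

We use the difference quotient method in a form that requires only comparisons of energies.

\begin{lemma}\label{lem:scalar}
Let $f$ satisfy \eqref{eq:fpp}, let $a,b\in\R$, and set
\[
H(z)\coloneqq f(a+z)+f(b-z)-f(a)-f(b),\qquad\Sigma\coloneqq\cosh(a/\gamma)+\cosh(b/\gamma).
\]
Then, for $0\le\chi\le\frac12$ and $|\epsilon|\le1$,
\[
H\big(\chi^2(b-a)+\chi\epsilon\big)\le-c\chi^2\Big(\sqrt{\cosh(b/\gamma)}-\sqrt{\cosh(a/\gamma)}\Big)^2+C\epsilon^2\Sigma .
\]
\end{lemma}

\begin{proof}
By symmetry, let $a\le b$. Put $\ell\coloneqq\min(b-a,1)$. Integrating only over the intervals of length $\ell/2$ next to $a$ and $b$, we find
\[
H\big(\tfrac{b-a}2\big)=-\int_a^b\min(s-a,b-s)f''(s)\dd s\le-c\Sigma\ell^2 .
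\]
Moreover, $H(z)\le C\Sigma(\ell|z|+z^2)$ for $|z|\le1$. Since $H$ is convex and $H(0)=0$,
\[
H\big(\chi^2(b-a)+\chi\epsilon\big)\le2\chi^2H\big(\tfrac{b-a}2\big)+\tfrac12H(2\chi\epsilon)\le\Sigma\big(-c\chi^2\ell^2+C\chi\ell|\epsilon|+C\epsilon^2\big).
\]
We conclude by Young's inequality, as the squared difference in the claim is at most $C\Sigma\ell^2$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $K\subset\Omega$ be compact. There exist $c,C>0$ with the following property. If $x_0\in K$, $0<r\le R\le c$, and $rL_r\le cR$, then there exists a smooth function $W$ with $e_r\le W^2$ on $B_R(x_0)$ and
\begin{equation}\label{eq:local}
R^{-d}\int_{B_R(x_0)}\big(W^2+R^2|\nabla W|^2\big)\dd x\le CL_r^2\,e_{10R}(x_0)+C(R/r)^2\,\D_{10R}(x_0).
\end{equation}
\end{lemma}

\begin{proof}
Let $x_0=0$ and $w\coloneqq Dv$, and let $A$ be the mean of $w$ over $B_{10R}$. For $|h|\le4r\le R$, write $\Delta_hu\coloneqq u(\cdot+h)-u$ and set $y\coloneqq\Delta_hv-Ah$. By Lemma~\ref{lem:short}(i), $|y|+|Ah|\le CrL_r$.

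Let $\eta$ be a standard cutoff function that equals one on $B_{3R}$ and is supported in $B_{4R}$. Put $\chi\coloneqq\theta\eta$, where the constant $\theta\in(0,\frac12]$ is fixed in Step 2. The fields $\varphi\coloneqq\chi^2y$ and $\varphi_-\coloneqq-\varphi(\cdot-h)$ belong to $V$ and are supported in $B_{5R}$. Therefore,
\begin{equation}\label{eq:swap}
\E(v+\varphi)+\E(v+\varphi_-)-2\E(v)\ge-2(10R)^d\D_{10R}(0).
\end{equation}

\emph{Step 1: the local terms.} We shift the variable by $h$ in the integrals containing $\varphi_-$. The component $\iota$ then contributes $\int_{B_{4R}}H(\varphi_\iota(x))\dd x$ to the left-hand side of \eqref{eq:swap}, where $H$ is as in Lemma~\ref{lem:scalar} with $f=f_\iota$, $a=v_\iota(x)$, and $b=v_\iota(x+h)$.

We have $\varphi_\iota=\chi^2(b-a)+\chi\epsilon$. Here $\epsilon=2y_k\partial_i\chi$ if $v_\iota=\partial_iv_k$, and $\epsilon=-\chi(Ah)_k$ if $v_\iota=v_k$. In both cases $|\epsilon|\le CrL_r/R\le1$, and in the second case $\Sigma\le C$. By Lemma~\ref{lem:scalar}, the local terms contribute at most
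\begin{equation}\label{eq:step1}
-c\theta^2\int_{B_{3R}}|\Delta_h\sqrt\pi|^2+C(rL_r/R)^2\int_{B_{10R}}\pi .
\end{equation}

\emph{Step 2: the nonlocal term.} This term contributes at most $\alpha Q$, where $Q\coloneqq\langle w,D\varphi+D\varphi_-\rangle_\Omega+[D\varphi]^2$. Define
$g_0(x)\coloneqq\int_{B_R}|w(x+z)-w(x)|^2|z|^{-d-2\sigma}\dd z$ and $G\coloneqq\int_{B_{10R}}g$. We claim that
\begin{equation}\label{eq:step2}
Q\le-\frac{\theta^2}2\int_{B_{2R}}|\Delta_h\sqrt{g_0}|^2+C\frac{|h|^2}{R^2}G,\qquad g\le Cg_0+CR^{-d}G\ \text{ on }B_{2R}.
\end{equation}
Both statements are invariant under the rescaling $v\mapsto R^{-1}v(R\,\cdot)$. We may thus assume that $R=1$ and that $\partial\Omega$ is as far from the origin as we need. Jensen's inequality gives
\begin{equation}\label{eq:tail}
\int_\Omega\frac{|w(z)-A|^2}{(1+|z|)^{d+2\sigma}}\dd z\le CG .
\end{equation}
For $x\in B_2$, it follows that $g(x)-g_0(x)\le C|w(x)-A|^2+CG$. Averaging over $B_1(x)$ gives $|w(x)-A|^2\le Cg_0(x)+CG$. This proves the second statement.

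For the first, let $v_0$ be the mean of $v$ over $B_{10}$. Let $u$ be the product of $v(x)-v_0-Ax$ with a cutoff function that equals one on $B_7$ and is supported in $B_8$. Then $\|u\|_{H^{1+\sigma}(\R^d)}^2\le CG$. We replace $y$ by $\Delta_hu$, which does not change $y$ on $B_6$. Now
\[
\|y\|_{H^\sigma(\R^d)}^2\le C|h|^2G .
\]
For $\psi$ supported in $B_5$, splitting the double integral gives $\langle w,\psi\rangle_\Omega=\langle Du,\psi\rangle+\int\psi:(k_2-k_1Du)$ with
\[
k_1(x)\coloneqq2\int_{\R^d\setminus\Omega}\frac{\mathrm dz}{|x-z|^{d+2\sigma}},\qquad
k_2(x)\coloneqq2\int_{\Omega\setminus B_7}\frac{Du(z)-w(z)+A}{|x-z|^{d+2\sigma}}\dd z .
\]
Here $\|k_2\|_{C^1(B_6)}\le CG^{1/2}$ by \eqref{eq:tail}, and $\epsilon_1\coloneqq\|k_1\|_{C^1(B_6)}$ is as small as we need. Translation invariance of $\langle\cdot,\cdot\rangle$ yields
\[
\theta^{-2}Q=-\langle Dy,D(\eta^2y)\rangle+\theta^2[D(\eta^2y)]^2+\int D(\eta^2y):\Delta_h(k_1Du-k_2).
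\]

Set $P\coloneqq[D(\eta y)]$. Since $\eta y$ is supported in $B_4$, we have $\|\eta y\|_{H^{1+\sigma}}+\|\eta^2y\|_{H^{1+\sigma}}\le CP$. The second term is thus at most $C\theta^2P^2$. By Lemma~\ref{lem:IMS}, the first term is at most $-P^2+C|h|^2G$. For the third term, we use $\Delta_h(k_1Du)=k_1(\cdot+h)Dy+Du\,\Delta_hk_1$ and
\[
|D(\eta^2y)|\,|Dy|=|D(\eta y)+y\otimes\nabla\eta|\,|D(\eta y)-y\otimes\nabla\eta| .
\]
This bounds it by $C\epsilon_1(P^2+|h|^2G)+CP|h|G^{1/2}$. For small $\theta$ and $\epsilon_1$, we conclude that $Q\le-\frac12\theta^2P^2+C|h|^2G$. Finally, $D(\eta y)=\Delta_hw$ on $B_3$, so the triangle inequality in $L^2(B_1,|z|^{-d-2\sigma}\mathrm dz)$ gives $\int_{B_2}|\Delta_h\sqrt{g_0}|^2\le P^2$. This proves \eqref{eq:step2}.

\emph{Step 3: construction of $W$.} We return to the original scale. Let $M$ denote the right-hand side of \eqref{eq:local}, and let $F\coloneqq(\pi+g_0+e_{10R}(0))^{1/2}$. By \eqref{eq:swap}--\eqref{eq:step2}, we have $e\le CF^2$ on $B_{2R}$ and
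\begin{equation}\label{eq:F}
\int_{B_{2R}}F^2\le CR^dM,\qquad\sup_{|h|\le4r}\int_{B_{2R}}|\Delta_hF|^2\le C(r/R)^2R^dM .
\end{equation}
Let $\zeta\in C_c^\infty(B_2)$ equal one on $B_1$, and set $\zeta_r\coloneqq r^{-d/2}\zeta(\cdot/r)$ and $W_0\coloneqq(F^2*\zeta_r^2)^{1/2}$. Then $W_0$ is smooth and positive, and $e_r\le CW_0^2$ on $B_R$.

For $x\in B_R$, let $a$ be the mean of $F$ with respect to the weight $\zeta_r^2(x-\cdot)$. We have $\nabla W_0^2(x)=2\big((F^2-a^2)*(\zeta_r\nabla\zeta_r)\big)(x)$ and $\|(F+a)\zeta_r(x-\cdot)\|_{L^2}\le2W_0(x)$. The Cauchy--Schwarz and Jensen inequalities therefore give
\[
|\nabla W_0(x)|^2\le Cr^{-2-2d}\int_{B_{2r}(x)}\int_{B_{2r}(x)}|F(z)-F(z')|^2\dd z\dd z' .
\]
Integrating over $B_R$ and using \eqref{eq:F} proves the claim with a constant multiple $W$ of $W_0$.
\end{proof}

\subsection{Higher integrability}

In two dimensions, $H^1$ embeds into every $L^q$ with $q<\infty$. In three dimensions, averaging along a moving trajectory removes one variable. This is the reason for the definition of $\Oo$.

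\begin{lemma}\label{lem:higher}
Let $1\le q<\infty$. If $(\bar\D_r)$ is almost bounded in $L^q$, then so is $(\bar e_r)$.
\end{lemma}

\begin{proof}
Let $K\subset\Oo$ be compact, and let $K'\subset\Oo$ be a compact neighborhood of $K$. Fix $\delta\in(0,\frac12)$, and set $R\coloneqq r^{1-\delta}$ and $\rho\coloneqq R/50$. We first show that, for $x\in K'$ and $r\le r_*$ with $r_*$ small,
\begin{equation}\label{eq:transfer}
\Big(\rho^{-d}\int_{B_\rho(x)}\bar e_r^{\,q}\Big)^{1/q}\le CL_r^2\,\bar e_R(x)+Cr^{-2\delta}\,\bar\D_R(x).
\end{equation}
For $|t|\le\tau_r$, let $W_t$ be given by Lemma~\ref{lem:local} with center $X_tx$ and radii $4r$ and $5\rho$. The right-hand side of \eqref{eq:local} is then at most $CM_t$, where
\[
M_t\coloneqq L_r^2\,e_R(X_tx)+r^{-2\delta}\,\D_R(X_tx).
\]
By \eqref{eq:short}, $X^r_t$ maps $B_\rho(x)$ into $B_{3\rho}(X_tx)$, has Jacobian at least $\frac12$, and differs from $X_t$ by at most $r$.

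If $d=2$, we use $e_r(X_ty)\le CW_t^2(X^r_ty)$. A change of variables and Sobolev's inequality bound the $L^q$-mean of this function over $y\in B_\rho(x)$ by $CM_t$. Minkowski's inequality and $\tau_r\le\tau_R\le2\tau_r$ give \eqref{eq:transfer}.

If $d=3$, put $b\coloneqq v(X_tx)$, so that $|b|\ge c$, and $s_0\coloneqq\rho/\|v\|_{L^\infty}$. For $y\in B_\rho(x)$ and $|s|\le s_0$, we have $|X_{t+s}y-X_tx|\le4\rho$. Lemma~\ref{lem:short}(i) and $\delta<\frac12$ give
\[
|X_{t+s}y-X^r_ty-sb|\le r+C\rho^2L_r\le2r .
\]
Choose orthonormal coordinates $(z',z_3)$ centered at $X_tx$ with third axis parallel to $b$. The cylinder $\{|z'|<3\rho,\ |z_3|<4\rho\}$ lies in $B_{5\rho}(X_tx)$, and
\[
h_t(y)\coloneqq\frac1{2s_0}\int_{-s_0}^{s_0}e_r(X_{t+s}y)\dd s\le\frac C\rho\int_{-4\rho}^{4\rho}W_t^2\big((X^r_ty)',z_3\big)\dd z_3 .
\]
We change variables, apply Minkowski's inequality in $z_3$, and use Sobolev's inequality on each cross section. This bounds the $L^q$-mean of $h_t$ over $B_\rho(x)$ by $CM_t$. Since $s_0\le\tau_r$, we have $\bar e_r\le\tau_r^{-1}\int_{-\tau_r}^{\tau_r}h_t\dd t$, and \eqref{eq:transfer} follows as before.

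We now iterate. Let $r_n\coloneqq r^{(1-\delta)^n}$, and let $n_1$ be the first index with $r_{n_1}>r_*$. Then $n_1\le C\ln L_r$. Set $K_0\coloneqq K$ and $K_{n+1}\coloneqq K_n+\overline{B}_{r_{n+1}}$. If $r_*$ is small, then $\sum_{n\le n_1}r_n\le2r_*^{1-\delta}$ and $K_{n_1}\subset K'$. Integrating the $q$-th power of \eqref{eq:transfer} over $x\in K_{n+1}$ and using the assumption, we obtain
\[
\|\bar e_{r_n}\|_{L^q(K_n)}\le CL_r^2\|\bar e_{r_{n+1}}\|_{L^q(K_{n+1})}+Cr^{-3\delta}\qquad\text{for }n<n_1 .
\]
Moreover, $\bar e_{r_{n_1}}\le Cr_*^{-d}$. Hence
\[
\|\bar e_r\|_{L^q(K)}\le C(CL_r^2)^{n_1}r^{-3\delta}\le C\exp\big(C(\ln L_r)^2\big)r^{-3\delta}\le Cr^{-4\delta}.
\]
Since $\delta$ is arbitrary, the claim follows.
\end{proof}

\section{Theoretical analysis of optimal transformations}\label{sec:main}

It remains to bound the averaged deficit. This is the only step that uses optimality.

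\begin{lemma}\label{lem:tube}
Let Property~\ref{p1} hold, let $v$ minimize \eqref{eq:reduced}, and let $K\subset\Omega$ be compact. For $x\in K$ and small $R$,
\[
\bar\D_R(x)\le CL_R\,R^{-d}\int_{-3\tau_R}^{T+3\tau_R}|X_t(B_{12R}(x))|\dd t .
\]
\end{lemma}

\begin{proof}
Write $\tau\coloneqq\tau_R$ and define
\[
U\coloneqq\bigcup_{|t|\le\tau}B_R(X_tx),\qquad S\coloneqq\bigcup_{0\le t\le T}X_t(U),\qquad I\coloneqq\{|t|\le2\tau:|X_tx-x|<5R\}.
\]
Note that $|I|>0$. If $B_R(X_{t_1}x)$ and $B_R(X_{t_2}x)$ intersect and $|t_1|,|t_2|\le\tau$, then $t_2-t_1\in I$ by \eqref{eq:short}. Consequently,
\begin{equation}\label{eq:occupation}
\big|\{|t|\le\tau:y\in B_R(X_tx)\}\big|\le|I|\qquad\text{for every }y .
\end{equation}

Partition $[-\tau,\tau]$ into finitely many intervals $I_n$. Let $\varphi_n\in V$ be supported in $\bigcap_{t\in I_n}B_R(X_tx)$ and satisfy $\E(v+\varphi_n)\le\E(v)$. Set $\theta_n\coloneqq|I_n|/(2|I|)$ and $\varphi\coloneqq\sum_n\theta_n\varphi_n$. By \eqref{eq:occupation}, for any two points $y,y'$, the weights $\theta_n$ of those $\varphi_n$ whose support contains $y$ or $y'$ sum to at most one. We can therefore apply convexity pointwise to the local and the nonlocal integrands of $\E$. Together with Lemma~\ref{lem:almost}, this gives
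\[
\sum_n\theta_n\big(\E(v)-\E(v+\varphi_n)\big)\le\E(v)-\E(v+\varphi)\le C_j|S| .
\]
We take the supremum over the $\varphi_n$ and let the mesh size tend to zero. A field with compact support in $B_R(X_tx)$ is eventually admissible for the interval containing $t$. Hence Fatou's lemma yields
\begin{equation}\label{eq:sumdeficit}
R^d\int_{-\tau}^\tau\D_R(X_tx)\dd t\le2C_j|I|\,|S| .
\end{equation}

By \eqref{eq:short}, every $z\in S$ has the form $z=X_{t_0}y$ with $|y-x|<3R$ and $t_0\in[-\tau,T+\tau]$. For $s\in I$, we have $|X_sy-x|\le|X_sy-X_sx|+5R<12R$. Thus $z\in X_t(B_{12R}(x))$ for all $t\in t_0-I$. Fubini's theorem gives
\[
|I|\,|S|\le\int_{-3\tau}^{T+3\tau}|X_t(B_{12R}(x))|\dd t .
\]
We insert this into \eqref{eq:sumdeficit} and divide by $2\tau R^d$.
\end{proof}

\begin{theorem}[regularity of optimal transformations]\label{thm:main}
Let Property~\ref{p1} hold, and let $v$ be any minimizer of \eqref{eq:reduced}.
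\begin{enumerate}[label=\textup{(\roman*)}]
\item If \eqref{eq:threshold} holds, then $X_t$ is a $C^{1,\kappa}_{\mathrm{loc}}$ diffeomorphism of $\Oo$ for every $t\in\R$ and every $\kappa\in(0,\sigma)$.
\item For arbitrary $\gamma,T>0$, every $p\in(p_*,1)$, and every compact $K\subset\Oo$,
\[
|X_t(B_r(x))|\le Cr^{d(1-p)}\qquad\text{for }x\in K,\ |t|\le T,\text{ and small }r .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal P$ be the set of $p\in(0,1]$ for which $(\bar e_r)$ is almost bounded in $L^{1/p}$. By \eqref{eq:start} and H\"older's inequality, it is an interval containing $1$. Let $p\in\mathcal P$ and $\Gamma(p)<p'<1$. By Lemmas~\ref{lem:volume} and~\ref{lem:tube} and Minkowski's inequality, $(\bar\D_r)$ is almost bounded in $L^{1/p'}$. Lemma~\ref{lem:higher} then gives $p'\in\mathcal P$. It follows that $\inf\mathcal P\le\Gamma(\inf\mathcal P)$. Since $\Gamma(p)<p$ for $p>p_*$, we conclude that $(p_*,1]\subset\mathcal P$.

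For $p\in(p_*,1)$, we apply the second estimate of Lemma~\ref{lem:volume} with $p'\in(\Gamma(p),p)$ and $\epsilon=d(p-p')$. This proves (ii).

Under \eqref{eq:threshold} we have $p_*<\sigma$. By Lemma~\ref{lem:diff}, the maps $X_t$ are then locally Lipschitz on $\Oo$, locally uniformly in $t$. Lemma~\ref{lem:tube} now gives $\bar\D_R\le CL_R$ on compact subsets of $\Oo$, and Lemma~\ref{lem:higher} gives $\mathcal P=(0,1]$. Applying Lemma~\ref{lem:diff} again, we obtain $X_t\in C^{1,\kappa}_{\mathrm{loc}}(\Oo)^d$ for all $\kappa<\sigma$. Since the inverse of $X_t$ is $X_{-t}$, this proves (i).
\end{proof}

Together with Lemma~\ref{lem:tracking}, this yields the following statement for the problem of \cite{HC}.

\begin{corollary}[planar image registration]\label{cor:planar}
Let $d=2$, let $\phi_0,\tar\in L^\infty(\Omega)$, and let $J$ be the squared $L^2$-distance. If $\gamma T<\frac1{2\sigma}\ln\frac1{1-\sigma}$, in particular if $\gamma T\le\frac12$, then every solution of \eqref{eq:prob} generates a $C^{1,\kappa}_{\mathrm{loc}}$ diffeomorphism of $\Omega$ for all $\kappa<\sigma$.
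\end{corollary}

\begin{remark}
Let $\phi_0$ and $\tar$ be the indicator functions of a disc and a square, both centered at the origin and compactly contained in $\Omega$. Let $\varrho$ be the quotient of the radial function of the square and the radius of the disc. A cutoff of $T^{-1}x\ln\varrho(x/|x|)$ matches the two images exactly. This field is admissible, because its gradient lies in $\mathrm{BV}\cap L^\infty\subset H^\sigma$. Under \eqref{eq:threshold}, however, every optimal transformation maps the disc to a $C^1$ domain. Hence no minimizer gives an exact match, however small $\alpha,\beta>0$ are.
\end{remark}

\section{Sharpness}\label{sec:sharp}

In this section, $0\in\Omega$, and $j$ is given by \eqref{eq:tracking} with $\mu$ the Lebesgue measure on $[0,T]$. We construct images for which $j$ acts as an exact penalty, cf.\ \cite{BO} for this effect in linear inverse problems.

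\begin{theorem}[sharpness]\label{thm:sharp}
Let $\alpha,\beta,\gamma,T>0$ and $\sigma\in(0,\frac12)$. Let $\zeta\in C_c^\infty(\Omega)$ equal one near the origin, and let $v^*$ be one of the following fields:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $v^*(x)=dp\gamma\,\zeta(x)\,x\ln(1/|x|)$, where $d\in\{2,3\}$ and $2\sigma/d<p<p_*$;
\item $v^*(x)=\zeta(x)|x|^\kappa x$, where $d=2$ and $\sigma<\kappa<2\sigma$.
\end{enumerate}
Then there exist $N\in\mathbb N$ and bounded continuous $\R^N$-valued images $\phi_0$ and $\tar$ for which $v^*$ is the unique minimizer of \eqref{eq:reduced}.
\end{theorem}

Let $X^*$ be the flow of $v^*$. In case (a), we have $|X^*_Tx|=|x|^{1-\Gamma(p)}$ near the origin, so $X^*_T$ is not locally Lipschitz. For $d=2$, this case is available exactly when \eqref{eq:threshold} holds with the strict inequality reversed. Letting $p\to p_*$ shows that the exponent in Theorem~\ref{thm:main}(ii) is then optimal. For $d=3$ and $2\sigma/3<p_*<\sigma$, case (a) shows that the zeros of $v$ have to be excluded in Theorem~\ref{thm:main}(i).

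In case (b), we have $X^*_Tx=x(1-\kappa T|x|^\kappa)^{-1/\kappa}$ near the origin. This map is not $C^{1,\kappa'}$ for any $\kappa'>\kappa$. The exponent $\sigma$ in Theorem~\ref{thm:main}(i) therefore cannot be increased.

The proof uses that trajectories determine the velocity with a polynomial loss.

\begin{lemma}\label{lem:observe}
Let $\Reg(v)\le\Reg(v^*)<\infty$, $z\coloneqq v-v^*$, and $\eta\in(0,1]$. Then, with $C$ independent of $v$ and $x$,
\[
\int_{T/2}^T|z(X^*_{-t}x)|^\eta\dd t\le C\int_0^T|X_{-t}x-X^*_{-t}x|^{\eta/3}\dd t .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:short}(i), both fields are uniformly bounded in $C^{0,1/2}$. Put $\xi(t)\coloneqq X_{-t}x-X^*_{-t}x$, $\omega(t)\coloneqq|z(X^*_{-t}x)|$, and $\delta(t)\coloneqq c\,\omega(t)^2\le T/2$ with a small constant $c$. Fix $t\in[T/2,T]$ with $\omega=\omega(t)>0$, and write $\delta=\delta(t)$ and $y=X^*_{-t}x$.

Suppose that $|\xi(t)|\le\delta\omega/8$. During $[t-\delta,t]$, both trajectories stay within distance $C\delta$ of $y$. Hence $|\xi'+z(y)|\le C\sqrt\delta\le\omega/4$ on this interval, and $|\xi|\ge\delta\omega/4$ on $[t-\delta,t-\delta/2]$. Whether or not the supposition holds, we thus have
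\[
\omega(t)^\eta\le C|\xi(t)|^{\eta/3}+\frac C{\delta(t)}\int_{t-\delta(t)}^t|\xi(s)|^{\eta/3}\dd s .
\]
For $s\in[t-\delta(t),t]$, we have $|\omega(s)-\omega(t)|\le\omega(t)/2$ and hence $\frac14\le\delta(s)/\delta(t)\le\frac94$. Integrating over $t$ and applying Fubini's theorem proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In both cases, $v^*\in V$ and $\Reg(v^*)<\infty$. In case (a), this uses that $\exp(\pm\partial_iv^*_k/\gamma)\le C|x|^{-dp}$ with $p<1$. Let $v\in V$ satisfy $\Reg(v)\le\Reg(v^*)$, and put $z\coloneqq v-v^*$. We show that, for some $\eta\in(0,1]$ and $C$ independent of $v$,
\begin{equation}\label{eq:goal}
\Reg(v^*)-\Reg(v)\le C\,\mathcal I(z),\qquad\mathcal I(z)\coloneqq\int_\Omega|z(y)|^\eta\int_{T/2}^T\det DX^*_t(y)\dd t\dd y .
\end{equation}

This implies the theorem. Indeed, by Assouad's theorem \cite{Ass}, there exist $N$ and $F:\R^d\to\R^N$ with $|x-y|^{\eta/6}\le|F(x)-F(y)|\le C|x-y|^{\eta/6}$. Set $\phi_0\coloneqq\Lambda F$ and $\tar(t,\cdot)\coloneqq\phi_0\circ X^*_{-t}$. Then $j(v^*)=0$, and Lemma~\ref{lem:observe} gives $j(v)\ge c\Lambda^2\mathcal I(z)$. For large $\Lambda$, we obtain $j(v)+\Reg(v)\ge\Reg(v^*)+\mathcal I(z)$, and $\mathcal I(z)>0$ unless $z=0$. Fields with $\Reg(v)>\Reg(v^*)$ are not optimal because $j\ge0$.

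To prove \eqref{eq:goal}, we use that, by Jensen's inequality,
\[
E_\gamma(u)-E_\gamma(u^*)\ge\frac{\int_\Omega(u-u^*)\exp(u^*/\gamma)}{\int_\Omega\exp(u^*/\gamma)} .
\]
Expanding the quadratic term as well, we obtain
\begin{equation}\label{eq:subgradient}
\Reg(v^*)-\Reg(v)\le\Big|\int_\Omega S:Dz\Big|+C\|z\|_{L^1}-\frac\alpha2\|z\|_{H^{1+\sigma}}^2 .
\end{equation}
With $w^*\coloneqq Dv^*$, the entries of $S$ are linear combinations of $\exp(\pm\partial_iv^*_k/\gamma)$ and of the entries of $w^*$ and of
\[
S_\sigma(x)\coloneqq\int_\Omega\frac{w^*(x)-w^*(y)}{|x-y|^{d+2\sigma}}\dd y .
\]
This integral converges absolutely for $x\ne0$, because $\sigma<\frac12$. It differs from the integral over $\R^d$, which commutes with derivatives, by a smooth multiple of $w^*$.

For $l=1,2$, we have $|D^lw^*|\le C|x|^{-l}$ in case (a) and $|D^lw^*|\le C|x|^{\kappa-l}$ in case (b). Splitting the integrals at $|x-y|=|x|/2$ bounds $|S_\sigma|+|x||DS_\sigma|$ by $C|x|^{-2\sigma}$ and $C|x|^{\kappa-2\sigma}$, respectively. These bounds hold with absolute values under the integral, which justifies the identity $\langle w^*,Dz\rangle_\Omega=2\int_\Omega S_\sigma:Dz$ used in \eqref{eq:subgradient}. Since $dp>2\sigma$ in case (a), we arrive at
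\[
|S|+|x||DS|\le C|x|^{-a},\qquad a\coloneqq\begin{cases}dp&\text{in case (a)},\\2\sigma-\kappa&\text{in case (b)}.\end{cases}
\]

\emph{Case \textup{(a)}.} Since $0<p<p_*$, we have $\Gamma(p)>p$. Choose $\eta$ with $dp+2\eta<d\,\Gamma(p)$. For $n\ge0$, let $r_n\coloneqq2^{-n}\operatorname{diam}\Omega$, and let $(\chi_n)$ be a standard partition of unity subordinate to the annuli $A_n\coloneqq\{r_n/2<|x|<2r_n\}$. Either integrating by parts or using Lemma~\ref{lem:short}(i), we find
\[
\Big|\int_\Omega\chi_nS:Dz\Big|\le Cr_n^{-a}\min\Big(\int_{A_n}\frac{|z|}{r_n},\ (n+1)r_n^d\Big).
\]
The oscillation of $z$ on $A_n$ is at most $C(n+1)r_n$. Hence either $|z|\le C(n+1)r_n$ on all of $A_n$, or $|z|\ge r_n$ on all of $A_n$. In both situations, the minimum is at most $C(n+1)\int_{A_n}(|z|/r_n)^\eta$. Summing over $n$, and using that $z$ is uniformly bounded, we get
\[
\Reg(v^*)-\Reg(v)\le C\int_\Omega|y|^{-dp-2\eta}|z(y)|^\eta\dd y .
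\]
Near the origin, $\det DX^*_t(y)=\lambda_t|y|^{-d(1-\lambda_t)}$ with $\lambda_t=\exp(-dp\gamma t)$. Elsewhere, the determinant is bounded from below. Since $1-\lambda_T=\Gamma(p)$, it is at least $c|y|^{-dp-2\eta}$ for all $t$ close to $T$. This proves \eqref{eq:goal}.

\emph{Case \textup{(b)}.} Here $0<a<\sigma$, so we can choose $q$ with $\frac{1-\sigma}2<\frac1q<\frac{1-a}2$. Then $DS\in L^{q/(q-1)}$. With $H\coloneqq\|z\|_{H^{1+\sigma}}$, integration by parts in \eqref{eq:subgradient} gives
\[
\Reg(v^*)-\Reg(v)\le C\|z\|_{L^q}-\tfrac\alpha2H^2 .
\]
Put $\mathcal I_0\coloneqq\int_\Omega|z|^\eta$. Since $v^*$ is Lipschitz, $\mathcal I_0\le C\,\mathcal I(z)$. The embedding $H^{1+\sigma}\hookrightarrow C^{0,\sigma}$ shows that $|z|\ge\frac12\|z\|_{L^\infty}$ on a disc of radius $c(\|z\|_{L^\infty}/H)^{1/\sigma}$. Hence $\|z\|_{L^\infty}^{\eta+2/\sigma}\le CH^{2/\sigma}\mathcal I_0$, and
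\[
\|z\|_{L^q}\le\|z\|_{L^\infty}^{1-\eta/q}\,\mathcal I_0^{1/q}\le C(H^2+\mathcal I_0)^{b}\,\mathcal I_0^{1/q},\qquad b\coloneqq\Big(1-\frac\eta q\Big)\frac{1+\sigma}{2+\sigma\eta}.
\]
For small $\eta$, we have $b\ge1-\frac1q$. Since $H^2+\mathcal I_0$ is uniformly bounded, Young's inequality gives $\|z\|_{L^q}\le\epsilon H^2+C_\epsilon\mathcal I_0$ for every $\epsilon>0$. This proves \eqref{eq:goal}.
\end{proof}

\section{Conclusion}

Below the threshold \eqref{eq:threshold}, optimality restores the interior regularity that the relaxation removes from the admissible set, for all bounded images. For $d=2$ and objectives of the form \eqref{eq:tracking}, the transition is discontinuous. The supremum of the exponents $s$ for which $|X_T(B_r)|\le C|B_r|^s$ holds locally for all minimizers equals $1$ below the threshold, and $1-p_*<1-\sigma$ above it.

Several questions remain open: the case of equality in \eqref{eq:threshold}, sharpness for a single gray value target, regularity up to $\partial\Omega$, and regularity at the zeros of the velocity for $d=3$ and small $\gamma T$. Our constants depend on $\gamma$, so the results do not pass to the unrelaxed problem.

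\appendix
\section{Proof of a commutator estimate}

The following is a fractional variant of the IMS localization formula, cf.\ \cite{CFKS}.

\begin{lemma}\label{lem:IMS}
For real $\eta\in C_c^\infty(\R^d)$ and $y\in H^{1+\sigma}(\R^d)^d$,
\[
\big|[D(\eta y)]^2-\langle Dy,D(\eta^2y)\rangle\big|\le C_\eta\|y\|_{H^\sigma(\R^d)}^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the Fourier multiplier with symbol $m(\xi)=|\xi|^{2+2\sigma}$. Up to a constant, the difference is the quadratic form of $\eta\mathcal M\eta-\frac12(\eta^2\mathcal M+\mathcal M\eta^2)$. In Fourier variables, the kernel of this operator is a constant multiple of
\[
\int_{\R^d}\hat\eta(\xi-\zeta)\hat\eta(\zeta-\xi')\big(m(\zeta)+m(\xi+\xi'-\zeta)-m(\xi)-m(\xi')\big)\dd\zeta,
\]
where we have symmetrized under $\zeta\mapsto\xi+\xi'-\zeta$. The bracket is a mixed second difference of $m$ at $\xi'$, with increments $h_1=\xi-\zeta$ and $h_2=\zeta-\xi'$. It is therefore bounded by $C|h_1||h_2|(|\xi'|+|h_1|+|h_2|)^{2\sigma}$. Since $\hat\eta$ decays rapidly, the kernel is bounded by
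\[
C(1+|\xi|)^\sigma(1+|\xi'|)^\sigma(1+|\xi-\xi'|)^{-d-1}.
\]
The claim follows from Young's convolution inequality.
\end{proof}

\end{document}
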